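# When Can a Spent Privacy Parameter Be Subtracted Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive privacy parameter suggests an obvious remaining budget: the cap minus the spend. We ask when this difference admits exactly the requests that fit under the cap. Experiments are indexed by an arbitrary set of hypotheses, such as the values of a query, and are compared through one post-processing that works for all hypotheses. For a composition semigroup whose members have mutually absolutely continuous laws, subtraction is exact if and only if every member has a boundedly complete sufficient statistic. Otherwise, every positive spend has a cap in the family at which no single experiment represents the feasible requests. The obstruction is a request that can be simulated by shuffling unspent draws with spent ones. For two hypotheses, with revealing mass allowed, subtraction is exact precisely when every member has exactly one finite privacy-loss value. Neither classification assumes finite support or continuity. For the Gaussian family, the known binary obstruction extends to all larger finite sets of query values and to the integers, but disappears on an interval. On the square roots of the nonnegative integers, subtraction is exact when the remaining inverse variance is below $4\pi$, and no universal residual exists above $4\pi$.

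## 1 Introduction

Suppose privacy bounds compose by adding a parameter, so that $C_s\otimes C_u$ is equivalent to $C_{s+u}$. A curator who has spent $C_s$ under the cap $C_{s+u}$ can safely announce $C_u$ as the remaining budget. The announcement loses no request when

$$C_s\otimes R\preceq_{\mathrm B}C_{s+u}\quad\Longleftrightarrow\quad R\preceq_{\mathrm B}C_u\qquad\text{for all } s,u \text{ and all requests } R. \tag{1}$$

Here $\preceq_{\mathrm B}$ is the Blackwell order and $\otimes$ is independent composition. We call (1) *exact subtraction*.

Anonymous (2027) studies this property for binary experiments. Theorem 4 of that paper proves it for weakly continuous semigroups with finite privacy-loss support. Every nontrivial semigroup of this kind sometimes reveals the hypothesis outright. Example 1 of the same paper shows that (1) fails at one Gaussian spend and cap. These results suggest two stronger claims. The first is that exact subtraction always requires revealing mass. The second is that the Gaussian failure persists when the cap constrains all query values jointly.

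We show that both claims hold for finitely many hypotheses, that both are false in general, and where the boundary lies. Among semigroups with mutually absolutely continuous laws, exact subtraction is equivalent to bounded completeness in the sense of Lehmann and Scheffé (Theorem 1). The Gaussian mechanism on an interval of query values therefore has exact subtraction. So does repeated use of a one-bit mechanism with pure differential privacy on that interval.

The harder direction starts from a single bounded unbiased estimator of zero. From it we construct a feasible request that the subtracted budget cannot simulate, and we show that no other residual repairs the loss (Theorem 3). The construction allows revealing mass, so it also completes the classification for two hypotheses (Corollary 4). A second construction locates a sharp threshold for the Gaussian family on nonnegative query sets with a quadratic density (Theorem 6). That threshold does not depend on the size of the spend.

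## 2 Related Work

Regehr et al. (2026) develop safe residue updates for privacy filters. They show that such updates can admit more requests than ordinary accounting in Gaussian differential privacy (Dong et al., 2022). The closest work is Anonymous (2027), which introduces universal residuals and classifies the binary spends that have one at every feasible cap. Its general counterexamples choose a cap to suit the spend, so they do not decide (1), where the cap belongs to the family. We borrow its product-cap argument in Lemma 8 and its count of support points in Corollary 4.

Torgersen (1977) cancels a regular common factor from an *equivalence* of experiments. He also identifies the experiments with boundedly complete sufficient statistics as those that are extremal under mixtures. Theorem 1 shows that the same class governs cancellation from an *inequality* within a semigroup. Our sufficiency proof uses the classical fact that bounded completeness makes post-processing kernels unique; compare Greenshtein (1996) on sequential experiments. Catalytic comparison theorems show that a suitably chosen common factor can create an inequality (Mu et al., 2021; Farooq et al., 2024). They concern finitely many hypotheses, with bounded likelihood ratios or finitely many outputs. Here the factor is prescribed, and hypotheses and outputs may be infinite.

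The shuffling step combines the sampling bound of Diaconis & Freedman (1980) with the degree-raising idea behind Pólya's (1928) positivity theorem. Zalik (1978) and Ascensi (2008) use entire functions to study when translates of a Gaussian span $L^p$. The quadratic density and the zero-counting methods in Section 7 come from that literature. The conclusions about residuals, for every positive spend, are our addition.

## 3 Joint Caps and Complete Statistics

Fix a nonempty set $\Theta$ of hypotheses. An *experiment* is a family $E=(E_\theta)_{\theta\in\Theta}$ of probability laws on a standard Borel space. Write $R\preceq_{\mathrm B}E$ when one Markov kernel sends $E_\theta$ to $R_\theta$ for every $\theta$ (Blackwell, 1953), and write $\simeq_{\mathrm B}$ for mutual domination. The feasible set for spend $C$ and cap $B$ is

$$\mathcal R_C(B)=\{R: C\otimes R\preceq_{\mathrm B}B\}.$$

A *universal residual* is a greatest element of this set. Requests are unrestricted throughout.

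For $|\Theta|=2$, these are the definitions of Anonymous (2027). For a larger set of datasets or query values, the cap requires that everything released be simulable from one draw of $B$. This implies the binary comparison for every pair of hypotheses and is in general stronger. Our positive results concern this joint admission rule.

A *tensor semigroup* is a family $\{C_t\}$, indexed by $[0,\infty)$ or by the nonnegative integers, with $C_0$ uninformative and $C_s\otimes C_u\simeq_{\mathrm B}C_{s+u}$. The powers $C^{\otimes n}$ of any experiment form one. An experiment is *homogeneous* when its laws are mutually absolutely continuous. Gaussian mechanisms are homogeneous, as are pure differentially private mechanisms on a connected neighboring graph.

A statistic $T$ is *boundedly complete* if every bounded function of $T$ with mean zero under all hypotheses vanishes almost surely under all hypotheses (Lehmann & Scheffé, 1950). Following Torgersen's characterization, we call a homogeneous experiment *extremal* if it has a boundedly complete sufficient statistic.

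For homogeneous $E$, fix $\theta_0$ and put $\ell_\theta=dE_\theta/dE_{\theta_0}$. Choose countably many $\ell_{\theta_j}$ that are dense among these ratios in the separable space $L^1(E_{\theta_0})$. Every $\ell_\theta$ is then almost surely a function of

$$T_E=(\ell_{\theta_j})_j,$$

so $T_E$ is minimal sufficient. A boundedly complete sufficient statistic is minimal (Bahadur, 1957). Hence $E$ is extremal exactly when $T_E$ is boundedly complete. The laws of $T_E$ form an experiment equivalent to $E$, because the conditional law of the output given $T_E$ under $\theta_0$ reconstructs every $E_\theta$.

### 3.1 Hellinger transforms and post-processing

Let $F\subseteq\Theta$ be finite, and let $p_\theta$, $\theta\in F$, be densities of $E_\theta$ with respect to a measure $\mu$. Call $\alpha\in\mathbb C^F$ an *exponent* if its coordinates sum to one and have positive real parts. Put $p^\alpha=\prod_{\theta\in F}p_\theta^{\alpha_\theta}$, with value zero where any factor vanishes. The *Hellinger transform* (Torgersen, 1991) is

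$$H_E(\alpha)=\int p^\alpha\,d\mu.$$

It does not depend on $\mu$ and is multiplicative under $\otimes$. With $a=\operatorname{Re}\alpha$, it satisfies $|H_E(\alpha)|\le H_E(a)\le1$.

Post-processing increases the transform at a real exponent, and this increase controls the change at a complex one. Lemma 7 gives a constant $K_\alpha>0$, depending only on $\alpha$, such that

$$R\preceq_{\mathrm B}E\quad\Longrightarrow\quad |H_R(\alpha)-H_E(\alpha)|\le K_\alpha\{H_R(a)-H_E(a)\}. \tag{2}$$

## 4 Exact Subtraction and Bounded Completeness

**Theorem 1 (Classification of exact subtraction).** *Let $\{C_t\}$ be a tensor semigroup of homogeneous experiments on any hypothesis set. The following are equivalent.*

*(a) Subtraction is exact, as in (1).*

*(b) There is an $s>0$ such that $\mathcal R_{C_s}(C_{s+u})$ has a greatest element for every $u$.*

*(c) Every $C_t$ is extremal.*

Condition (b) concerns only one spend and allows residuals outside the family. Thus a single non-extremal member leaves every positive spend without a universal residual at some cap in the family.

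Condition (c) holds for repeated draws from a finite-dimensional exponential family whose set of natural parameters has nonempty interior (Lehmann & Scheffé, 1955). It holds, in particular, for the Gaussian semigroup on any subset of $\mathbb R^d$ with nonempty interior.

Sufficiency needs extremality only at the cap.

**Proposition 2.** *Let $C$ be homogeneous, and suppose $C\otimes E$ is equivalent to an extremal experiment. Then, for every $R$,*

$$C\otimes R\preceq_{\mathrm B}C\otimes E\quad\Longleftrightarrow\quad R\preceq_{\mathrm B}E.$$

A simulator of $C\otimes R$ must produce the spent output as well as the requested one. At an extremal cap there is only one way to produce the spent output. The simulator must therefore leave the draw of $C$ in place and build the request from the draw of $E$. Appendix A.2 proves the proposition, and Appendix A.4 proves the theorem.

## 5 An Obstruction from an Unbiased Estimator of Zero

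Without extremality, the simulator can gain by choosing which draws to report as spent. The next theorem does not assume homogeneity.

**Theorem 3 (Shuffling obstruction).** *Let $C$ be an experiment, and let $\varphi$ be a measurable function with $|\varphi|\le1$ and mean zero under every $C_\theta$. Suppose there are a finite set $F\subseteq\Theta$, with densities $p_\theta$, and a real exponent $a$ on $F$ such that*

*(i) $\int\varphi\,p^a\,d\mu\ne0$;*

*(ii) for some $\theta,\theta'\in F$, the loss $L=\log(p_\theta/p_{\theta'})$ is not almost everywhere constant on $\{p^a>0\}$.*

*Then, for all sufficiently large $n$ and all integers $s\ge n^24^n$, the spend $C^{\otimes s}$ has no universal residual under the cap $C^{\otimes(s+n+1)}$.*

Condition (i) says that the likelihood ratios detect $\varphi$. Condition (ii) excludes erasure-like experiments, for which subtraction can be exact.

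### 5.1 A request simulated by shuffling

Let $\mathcal X$ be the output space of $C$, and fix an event $A\subseteq\mathcal X$. We use the homogeneous Chebyshev polynomial

$$P_n(v,w)=\sum_{j=0}^n\binom{2n}{2j}v^j(-w)^{n-j}=\frac{(\sqrt v+i\sqrt w)^{2n}+(\sqrt v-i\sqrt w)^{2n}}2. \tag{3}$$

For $v,w\ge0$, it satisfies $|P_n(v,w)|\le(v+w)^n$. If exactly $j$ coordinates of $x\in\mathcal X^n$ lie in $A$, put

$$f(x)=\frac{(-1)^{n-j}}2\binom{2n}{2j}\Big/\binom nj.$$

Then $|f|\le4^n/2$. If the coordinates independently lie in $A$ with probability $v$, the mean of $f$ is $P_n(v,1-v)/2$, which lies in $[-1/2,1/2]$.

Set $\eta=4^{-n}$. The request $R_n$ releases $n$ draws $x$ of $C$, followed by either an erasure symbol $\perp$ or a reweighted final draw:

$$\begin{aligned}R_{n,\theta}(dx,\perp)&=\eta\,C_\theta^{\otimes n}(dx),\\ R_{n,\theta}(dx,dy)&=\{1-\eta+\eta f(x)\varphi(y)\}\,C_\theta^{\otimes n}(dx)\,C_\theta(dy).\end{aligned} \tag{4}$$

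The weight in braces is at least $1/4$. The total mass is one because $\varphi$ has mean zero.

To prove feasibility, put $N=s+n$. Extend $f$ to $\mathcal X^N$ by reading the last $n$ coordinates, and let $\bar f$ be its average over all permutations. Thus $\bar f(x)$ is the mean of $f$ when $n$ entries of $x$ are sampled without replacement. Sampling with replacement gives a mean in $[-1/2,1/2]$, and the two schemes differ by at most $\binom n2/N$ in total variation. Hence

$$|\bar f|\le\frac12+4^n\frac{n^2}{2N}\le1.$$

Given a draw $(x,y)\in\mathcal X^N\times\mathcal X$ of the cap, output

$$\begin{aligned}(\sigma x,y)&\quad\text{with probability }\ \frac{1-\eta+\eta f(\sigma x)\varphi(y)}{N!},\quad\text{for each permutation }\sigma,\\ (x,\perp)&\quad\text{with probability }\ \eta\{1-\bar f(x)\varphi(y)\}.\end{aligned}$$

These probabilities are nonnegative, sum to one, and do not involve $\theta$. By exchangeability, the first line produces the density $1-\eta+\eta f(x)\varphi(y)$ with respect to $C_\theta^{\otimes(N+1)}$. The second produces $\eta C_\theta^{\otimes N}$, because $\varphi$ has mean zero. Reporting the first $s$ coordinates as the spend gives

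$$C^{\otimes s}\otimes R_n\preceq_{\mathrm B}C^{\otimes(s+n+1)}. \tag{5}$$

The Hellinger transform of $R_n$ contains $P_n$, evaluated at the contributions of $A$ and its complement. At a real exponent these arguments are nonnegative, and $P_n$ is small. For a suitable $A$, a small imaginary part gives them different phases, and $P_n$ becomes exponentially larger. Inequality (2) then rules out $R_n\preceq_{\mathrm B}C^{\otimes(n+1)}$. Appendix A.3 gives the calculation and excludes every other residual.

### 5.2 An exact obstruction with three draws

The gain from choosing the spent draw is already visible in a small case.

**Example 1.** Let $\theta=(p,q)\in[1/4,3/4]^2$. The experiment $C$ selects one of two questions by a fair coin. It releases the question and a $\mathrm{Bernoulli}(p)$ or $\mathrm{Bernoulli}(q)$ answer, respectively. The request $R$ answers both questions independently with probability $3/4$ and otherwise releases nothing. Then

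$$C\otimes R\preceq_{\mathrm B}C^{\otimes3},\qquad R\not\preceq_{\mathrm B}C^{\otimes2}.$$

Among three draws, both questions occur with probability $3/4$. The majority question is uniform and independent of this event. Report its first occurrence as the spend. If both questions occur, use the other two draws as the request, and otherwise release nothing.

Two draws cover both questions only with probability $1/2$. Any event probability obtained by post-processing $C^{\otimes2}$ is therefore a polynomial with $pq$ coefficient

$$\tfrac12(k_{11}-k_{10}-k_{01}+k_{00})\le1,\qquad k_{ij}\in[0,1].$$

Under $R$, two equal answers are released with probability $\frac34\{pq+(1-p)(1-q)\}$, whose $pq$ coefficient is $3/2$. This proves non-domination. By Lemma 8, the pair $(C,C^{\otimes3})$ has no universal residual.

## 6 Finitely Many Hypotheses or Outputs

With finitely many hypotheses, an unbiased estimator of zero has to satisfy only finitely many equations. Composition eventually creates enough loss values to solve them.

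**Corollary 4 (Finitely many hypotheses).** *Let $\Theta$ be finite, and let $\{C_t\}$ be any tensor semigroup, with revealing mass allowed. If subtraction is exact, then the privacy loss of every $C_t$ between any two hypotheses has at most one finite value. For $|\Theta|=2$, subtraction is exact if and only if every $C_t$ has exactly one finite privacy-loss value.*

Thus the one-value structure in Anonymous (2027, Thm. 4) is necessary for exact binary subtraction, even among semigroups that have infinite support, are discontinuous, or are indexed by integers. On a finite hypothesis set, a homogeneous semigroup with exact subtraction is entirely uninformative.

With finitely many outputs, the criterion is algebraic.

**Corollary 5 (Finitely many outputs).** *Let $C$ have strictly positive output probabilities $c_1(\theta),\dots,c_d(\theta)$ on any hypothesis set. Its powers have exact subtraction if and only if every homogeneous polynomial relation among $c_1,\dots,c_d$ is a linear combination of homogeneous two-term relations. For $d=2$, this holds exactly when $c_1$ is constant or takes infinitely many values.*

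Consider the $\varepsilon$-differentially private one-bit mechanism for $\theta\in[-1,1]$ (Duchi et al., 2018), with $\varepsilon>0$ and

$$c_1(\theta)=\frac{1+\theta\tanh(\varepsilon/2)}2.$$

Counting its remaining uses represents every feasible request. If the input is restricted to any finite set with at least two points, the count no longer does so at every spend and cap. In Example 1, each question alone has exact subtraction. Their mixture satisfies the four-term relation $c_1+c_2=c_3+c_4$ and does not. Appendix A.5 proves both corollaries.

## 7 A Threshold for Gaussian Subtraction

For $\Theta\subseteq\mathbb R$, let $\Gamma_t=(N(t\theta,t))_{\theta\in\Theta}$. For $t>0$, this is equivalent to releasing $\theta$ with Gaussian noise of variance $1/t$. The family is a tensor semigroup. On $\Theta=\{0,1\}$, $\Gamma_t$ is the $\sqrt t$-Gaussian differential privacy experiment.

Let $n_\Theta(r)$ count the distinct values $|\theta|\le r$ with $\theta\in\Theta$, and put

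$$D=\limsup_{r\to\infty}\frac{n_\Theta(r)}{r^2}\in[0,\infty].$$

**Theorem 6 (Gaussian threshold).** *Let $\Theta\subseteq\mathbb R$ have at least three points. Take spend $\Gamma_s$ and cap $\Gamma_{s+u}$, with $s,u>0$.*

*(a) If $D=\infty$, then $\Gamma_u$ is a universal residual.*

*(b) If $u>4\pi D$, then no universal residual exists.*

*(c) If $\Theta\subseteq[0,\infty)$, the ratio $n_\Theta(r)/r^2$ converges to $D$, and $u<4\pi D$, then $\Gamma_u$ is a universal residual.*

Table 1: Gaussian residuals after any positive spend.

| Query values | $D$ | Universal residual |
|---|---|---|
| The integers, or a finite set of at least three points | $0$ | none for any $u>0$ |
| $\{\sqrt j: j=0,1,2,\dots\}$ | $1$ | $\Gamma_u$ if $u<4\pi$; none if $u>4\pi$ |
| $\{\log j: j=1,2,\dots\}$, or an interval | $\infty$ | $\Gamma_u$ for every $u$ |

The request in (b) has two outputs. It reports that the remaining Gaussian draw lies in a short interval, with a probability slightly larger than the true one. The simulator obtains the excess by changing how it divides the cap's draw into a spent part and a remaining part. Below the threshold, the law of the remaining part is forced. Appendix A.6 proves both directions.

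The theorem also limits the reach of Anonymous (2027, Ex. 1). That example admits randomized response with truthful probability $0.70$ on $\{0,1\}$ when $s=u=1$, although $\Gamma_1$ cannot simulate it. By (a), no extension of that request to all query values in $[0,1]$ is feasible under the joint cap.

## 8 Conclusion

For homogeneous semigroups, a spent parameter can be subtracted exactly if and only if every member has a boundedly complete sufficient statistic. Finitely many hypotheses leave no informative semigroup of this kind, whereas an interval of hypotheses allows both Gaussian and pure differentially private ones.

Three questions remain open. We do not classify semigroups with revealing mass on three or more hypotheses. Theorem 6 leaves undecided the critical value $u=4\pi D$, and smaller $u$ when $0<D<\infty$ and the assumptions of (c) fail. Finally, Theorem 3 uses exponentially many spent draws and gives no uniform lower bound on the size of the failure.

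## A Complete Proofs

### A.1 Post-processing and product caps

**Lemma 7.** *For every exponent $\alpha$ there is a constant $K_\alpha>0$ for which (2) holds.*

*Proof.* Regard $p\mapsto p^\alpha$ as a function on $(0,\infty)^F$. Its second derivative in a real direction $y$ is $p^\alpha Q_\alpha(r)$, where $r_\theta=y_\theta/p_\theta$ and

$$Q_\alpha(r)=\Big(\sum_\theta\alpha_\theta r_\theta\Big)^2-\sum_\theta\alpha_\theta r_\theta^2.$$

Since $\sum_\theta\alpha_\theta=1$, this form is unchanged when a constant is added to every coordinate of $r$. The form $-Q_a$ is a variance with positive weights, so it is positive definite modulo constants. Hence $|Q_\alpha|\le-K_\alpha Q_a$ for some $K_\alpha>0$.

As $|p^\alpha|=p^a$, the function

$$\Psi(p)=K_\alpha p^a+\operatorname{Re}(\omega p^\alpha)$$

is concave whenever $|\omega|=1$. It extends continuously to $[0,\infty)^F$.

Take $\mu$ to be a probability measure, and apply the post-processing kernel to a draw from $\mu$. With respect to the resulting law, the densities of $R$ are the conditional expectations of those of $E$. Jensen's inequality for $\Psi$ gives

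$$K_\alpha\{H_R(a)-H_E(a)\}+\operatorname{Re}\big[\omega\{H_R(\alpha)-H_E(\alpha)\}\big]\ge0.$$

Minimizing over $\omega$ proves (2). □

The next lemma is the product-cap argument of Anonymous (2027), with the required case of Torgersen's cancellation proved directly.

**Lemma 8.** *If $C$ and $E$ are homogeneous, any greatest element of $\mathcal R_C(C\otimes E)$ is equivalent to $E$.*

*Proof.* Let $R^\star$ be greatest. Then $E\preceq_{\mathrm B}R^\star\preceq_{\mathrm B}C\otimes E$, so $R^\star$ is homogeneous. Fix $\theta_0$. For $\theta\ne\theta_0$, take $a=(1/2,1/2)$ on $\{\theta_0,\theta\}$. Domination gives $H_{R^\star}(a)\le H_E(a)$. Feasibility and $H_C(a)>0$ give the reverse inequality.

Draw $Y\sim R^\star_{\theta_0}$, and obtain $W$ from $Y$ by a fixed kernel sending $R^\star$ to $E$. The likelihood ratios with respect to $\theta_0$ satisfy $\ell^E_\theta(W)=\mathbb E[\ell^\star_\theta(Y)\mid W]$. Equality of the transforms is equality in Jensen's inequality for the square root. Therefore $\ell_\theta^\star(Y)=\ell^E_\theta(W)$ almost surely. The conditional law of $Y$ given $W$ now sends $E_\theta$ to $R^\star_\theta$ for every $\theta$. □

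### A.2 Proof of Proposition 2

*Proof.* The implication from right to left is monotonicity. For the other, replace the cap by an equivalent experiment $B$ whose whole output is boundedly complete.

Two kernels from $B$ to a standard Borel space that produce the same laws agree $B_\theta$-almost surely for every $\theta$. To see this, apply bounded completeness to their difference on each set of a countable generating algebra.

Let $U$ send $B$ to $C\otimes E$, let $V$ send $C\otimes E$ back to $B$, and let $K$ send $B$ to $C\otimes R$. Disintegrate

$$K(dx,dy\mid t)=K_1(dx\mid t)\,K_2(dy\mid t,x).$$

By uniqueness, $U$ followed by $V$ is almost surely the identity, and the first marginal of $U$ is almost surely $K_1$.

Under hypothesis $\theta$, draw successively

$$T\sim B_\theta,\qquad (X,W)\sim U(\cdot\mid T),\qquad T'\sim V(\cdot\mid X,W),\qquad Y\sim K_2(\cdot\mid T',X).$$

Since $T'=T$ almost surely, $(X,Y)$ has conditional law $K(\cdot\mid T)$. Thus $(X,Y)\sim C_\theta\otimes R_\theta$. Also $(X,W)\sim C_\theta\otimes E_\theta$, and $Y$ is generated from $(X,W)$ by a kernel $J$ that does not depend on $\theta$. Conditioning on $X$ gives, for each event $A$,

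$$\int J(A\mid x,w)\,E_\theta(dw)=R_\theta(A)\qquad\text{for }C_\theta\text{-almost every }x.$$

By homogeneity, this holds for $C_{\theta_0}$-almost every $x$, where $\theta_0$ is fixed. The kernel $\int J(\cdot\mid x,w)\,C_{\theta_0}(dx)$ therefore sends $E$ to $R$. □

### A.3 Proof of Theorem 3

*Proof.* Let $\nu=p^a\mu$ and $h=H_C(a)$. By (ii), $0<h\le1$, and there is a number $c$ such that $A=\{p^a>0,\ L>c\}$ and its complement both have positive $\nu$-measure. Define $R_n$ by (4) with this $A$. It is feasible by (5).

Let $e$ be the vector with entry $1$ at $\theta$, entry $-1$ at $\theta'$, and zeros elsewhere. For small $\delta>0$, both $a\pm\delta e$ are exponents. Hence $e^{\pm\delta L}$ are $\nu$-integrable, and $L$ has all moments under $\nu$. For the exponent $\alpha=a+i\tau e$, put

$$v_\tau=\int_Ae^{i\tau L}\,d\nu,\qquad w_\tau=\int_{A^c}e^{i\tau L}\,d\nu,\qquad g_\tau=\int\varphi\,e^{i\tau L}\,d\nu.$$

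Let $m_1$ and $m_0$ be the conditional $\nu$-means of $L$ on $A$ and $A^c$. Then $m_1>m_0$, and

$$v_\tau=v_0\{1+i\tau m_1+O(\tau^2)\},\qquad w_\tau=w_0\{1+i\tau m_0+O(\tau^2)\}.$$

With principal square roots, the numbers $\lambda_\pm=(\sqrt{v_\tau}\pm i\sqrt{w_\tau})^2$ satisfy

$$|\lambda_\pm|=|v_\tau|+|w_\tau|\pm2\operatorname{Im}\big(\sqrt{v_\tau}\,\overline{\sqrt{w_\tau}}\big)=h\pm\tau\sqrt{v_0w_0}\,(m_1-m_0)+O(\tau^2).$$

By (i), $g_0\neq0$. Fix $\tau>0$ small enough that $g_\tau\ne0$ and $|\lambda_-|<h<|\lambda_+|$. This fixes $\alpha$ independently of $n$.

Put $E=C^{\otimes(n+1)}$ and $\Delta_n=(H_{R_n}-H_E)/\eta$. The weights in (4) do not depend on the hypothesis, so they factor out of $p^\alpha$. The definition of $f$ gives

$$\Delta_n(\alpha)=H_C(\alpha)^n\{1-H_C(\alpha)\}+\tfrac12g_\tau P_n(v_\tau,w_\tau).$$

The same formula holds at $a$ with $\tau=0$. By (3),

$$|\Delta_n(a)|\le2h^n,\qquad |\Delta_n(\alpha)|\ge\tfrac14|g_\tau|\big(|\lambda_+|^n-h^n\big)-2h^n.$$

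For all sufficiently large $n$, it follows that

$$|\Delta_n(\alpha)|>K_\alpha|\Delta_n(a)|. \tag{A.1}$$

Suppose a greatest feasible request $R^\star$ exists. It dominates both $E$ and $R_n$. Its feasibility gives $h^sH_{R^\star}(a)\ge h^sH_E(a)$. Applying (2) to $E\preceq_{\mathrm B}R^\star$ then yields

$$|H_E(\alpha)-H_{R^\star}(\alpha)|\le K_\alpha\{H_E(a)-H_{R^\star}(a)\}\le0.$$

So $H_{R^\star}$ and $H_E$ agree at both $a$ and $\alpha$. Applying (2) to $R_n\preceq_{\mathrm B}R^\star$ now gives $|\Delta_n(\alpha)|\le K_\alpha\Delta_n(a)$, contradicting (A.1). □

### A.4 Proof of Theorem 1

*Proof.* Proposition 2 shows that (c) implies (a). Clearly (a) implies (b).

**(b) implies (a).** Lemma 8 gives (1) for the specified $s$ and every $u$ and $R$. Cancelling one factor $C_s$ at a time gives (1) for every spend $js$ with $j$ a positive integer. Now suppose $C_{s'}\otimes R\preceq_{\mathrm B}C_{s'+u}$. Choose $js\ge s'$ and compose both sides with $C_{js-s'}$. Cancelling $C_{js}$ gives $R\preceq_{\mathrm B}C_u$.

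**(a) implies (c).** Suppose $C=C_t$ is not extremal. There is a function $\varphi$ of $T_C$, with $|\varphi|\le1$, that has mean zero under every hypothesis but is not almost surely zero. By martingale convergence, there is a finite set $F=\{\theta_0,\dots,\theta_d\}$ for which

$$\mathbb E_{\theta_0}[\varphi\mid\ell_{\theta_1},\dots,\ell_{\theta_d}]$$

is not almost surely zero. The image $\xi$ of the signed measure $\varphi\,dC_{\theta_0}$ under $(\log\ell_{\theta_j})_{j=1}^d$ is therefore nonzero. Its total mass is zero, so it is not concentrated at one point. This gives condition (ii) of Theorem 3.

For a real exponent $a$ on $F$,

$$\int\varphi\,p^a\,d\mu=\int\exp\Big(\sum_{j=1}^da_jz_j\Big)\,\xi(dz).$$

The integral converges absolutely on the open set $\{a_j>0,\ \sum_{j=1}^d a_j<1\}$. By uniqueness of Laplace transforms, it cannot vanish throughout that set. This gives (i). Theorem 3 supplies a spend and a cap in the semigroup with no universal residual, contradicting (a). □

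### A.5 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* Put $k=|\Theta|$. Suppose the finite privacy loss of $C_t$ between $\theta$ and $\theta'$ has two support points $b_0<b_1$. The finite loss $L$ of $C=C_t^{\otimes k}$ then has the $k+1$ support points $jb_0+(k-j)b_1$, $0\le j\le k$.

Choose disjoint bounded open intervals around these points. Let $A_0,\dots,A_k$ be the events that $L$ is finite and lies in the respective intervals. The $k$ equations $\sum_j d_jC_\vartheta(A_j)=0$, $\vartheta\in\Theta$, have a nonzero solution with all $|d_j|\le1$. Put $\varphi=\sum_jd_j\mathbf 1_{A_j}$.

The image of $\varphi\,dC_{\theta'}$ under $L$ is nonzero, so its Laplace transform is nonzero somewhere in $(0,1)$. Both conditions of Theorem 3 hold with $F=\{\theta,\theta'\}$, and subtraction is not exact.

Now let $k=2$. If $C_s$ has no finite loss value, it reveals the hypothesis. Every request is then feasible under the cap $C_s$, so (1) fails at $u=0$. If $C_s$ has exactly one finite value $c$, of probability $p>0$, its action on hockey-stick profiles is

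$$h_{C_s\otimes R}(x)=1-p+p\,h_R(xe^{-c}).$$

Composition with $C_s$ therefore reflects the Blackwell order (Anonymous, 2027, Thm. 6), which gives (1). □

*Proof of Corollary 5.* The likelihood of an output of $C^{\otimes n}$ is a monomial of degree $n$ in $c_1,\dots,c_d$. The minimal sufficient statistic identifies two outputs exactly when their monomials are proportional on $\Theta$. It is boundedly complete exactly when representatives of distinct classes are linearly independent on $\Theta$. Equivalently, the two-term relations span all relations of degree $n$. Apply Theorem 1.

Let $d=2$. If $c_1$ takes infinitely many values, there are no nonzero homogeneous relations. If it is constant, all monomials are proportional. In the remaining case, the $n+1$ monomials of degree $n$ are pairwise non-proportional, and they are linearly dependent for large $n$. □

### A.6 Proof of Theorem 6

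Write $\gamma_t$ for the $N(0,t)$ density. The density of $\Gamma_t$ under $\theta$ is $\gamma_t(x)e^{\theta x-t\theta^2/2}$.

*Proof of (a) and (c).* The request $\Gamma_u$ is feasible, so we must show that it dominates every feasible $R$. Translating $\Theta$ only shifts the Gaussian outputs and preserves the condition $D=\infty$. In (a), we may thus assume $0\in\Theta$. In (c), we may assume $0<D<\infty$ and translate the least point of $\Theta$ to zero, which preserves the limit $D$.

Take a kernel from $\Gamma_{s+u}$ to $\Gamma_s\otimes R$. Apply it to $Z\sim\gamma_{s+u}$, call the output $(X,Y)$, and put $W=Z-X$. For $\theta\in\Theta$ and measurable $g\ge0$,

$$\mathbb E\big[g(X,Y)\,e^{\theta Z-(s+u)\theta^2/2}\big]=\int g\,d\big(N(s\theta,s)\otimes R_\theta\big).$$

Taking $g(x,y)=e^{-\theta x+s\theta^2/2}\mathbf 1_A(y)$ gives

$$\mathbb E\big[\mathbf 1_A(Y)\,e^{\theta W-u\theta^2/2}\big]=R_\theta(A). \tag{A.2}$$

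If $W\sim\gamma_u$, then (A.2) says that the conditional law of $Y$ given $W$ sends $\Gamma_u$ to $R$. It remains to identify the law of $W$.

Since $X\sim\gamma_s$, the Cauchy–Schwarz inequality shows that $M(z)=\mathbb Ee^{zW}$ is entire, with $|M(z)|\le e^{(2s+u)|z|^2}$. By (A.2), the function

$$G(z)=M(z)-e^{uz^2/2}$$

vanishes on $\Theta$. If $G$ is not identically zero, Jensen's formula allows only $O(r^2)$ zeros in $|z|\le r$. This is incompatible with $D=\infty$ and proves (a).

For (c), enumerate $\Theta$ increasingly, so that $j/\theta_j^2\to D$ and $\theta_{j+1}/\theta_j\to1$. Choose $u<u'<4\pi D$. Convexity gives $M(x)\le e^{u\theta_{j+1}^2/2}$ on $[\theta_j,\theta_{j+1}]$. Since $|M(z)|\le M(\operatorname{Re}z)$,

$$|G(z)|=O\big(e^{u'(\operatorname{Re}z)^2/2}\big)\qquad\text{for }\operatorname{Re}z\ge0.$$

Put $\tilde G(\zeta)=G(\sqrt\zeta)\,e^{-u'\zeta/4}$ for $\operatorname{Re}\zeta>0$. The identity $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$ gives $|\tilde G(\zeta)|=O(e^{u'|\zeta|/4})$.

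We use the following consequence of Carleman's formula (Boas, 1954, Ch. 1). If a nonzero function is holomorphic on the closed right half-plane and is $O(e^{\kappa|\zeta|})$ there, its positive zeros $\lambda$ satisfy

$$\sum_{1<\lambda<r}\Big(\frac1\lambda-\frac\lambda{r^2}\Big)\le\frac\kappa\pi\log r+O(1).$$

Apply this to $\tilde G(1+\zeta)$ with $\kappa=u'/4$. The zeros $\theta_j^2-1$ contribute $(D+o(1))\log r$ to the left side. Since $D>u'/(4\pi)$, the function vanishes identically. Hence $G\equiv0$ and $W\sim\gamma_u$. □

*Proof of (b).* **A function annihilated by every hypothesis.** Choose $\pi D<b_0<b<u/4$. Let

$$\Pi(z)=z\prod_\rho\big(1-z^4/\rho^4\big),$$

where $\rho$ runs over the distinct positive values of $|\theta|$. If $n_+$ is their counting function, integration by parts gives

$$\sum_\rho\log\Big(1+\frac{|z|^4}{\rho^4}\Big)=\int_0^\infty\frac{4|z|^4\,n_+(r)}{r(r^4+|z|^4)}\,dr\le(\pi D+o(1))|z|^2.$$

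Thus $\hat m(z)=\Pi(z)e^{bz^2}$ is a nonzero entire function that vanishes on $\Theta$ and satisfies

$$|\hat m(x+iy)|=O\big(e^{2bx^2-(b-b_0)y^2}\big).$$

Its inverse Laplace transform

$$m(w)=\frac1{2\pi}\int\hat m(x+iy)\,e^{-(x+iy)w}\,dy$$

is real and continuous. By Cauchy's theorem, it does not depend on $x$. Taking $x=w/(4b)$ gives $|m|=O(\gamma_{4b})$. Fourier inversion gives $\int e^{zw}m(w)\,dw=\hat m(z)$.

Fix $0<\delta<\min(s,u-4b)$. The functions $m$ and $\gamma_\delta*m$ are linearly independent, because their transforms are $\hat m$ and $e^{\delta z^2/2}\hat m$. There are therefore two points at which their pairs of values are linearly independent. A combination $m_0$ of the corresponding translates of $m$ satisfies

$$m_0(0)=1,\qquad m_1(0)=-1,\qquad\text{where }m_1=\gamma_\delta*m_0.$$

Both $m_0$ and $m_1$ integrate to zero against $e^{\theta w}$ for every $\theta\in\Theta$. Since $4b<u-\delta$, we have $|m_0|=O(\gamma_{u-\delta})$. Consequently both functions are $O(\gamma_u)$.

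**A feasible request.** As $\gamma_{s-\delta}=O(\gamma_s)$, the function

$$q(x,w)=\gamma_s(x)\gamma_u(w)+c\,\{\gamma_s(x)m_0(w)-\gamma_{s-\delta}(x)m_1(w)\}$$

is positive for small $c>0$. Because $\gamma_s*m_0=\gamma_{s-\delta}*m_1$, it satisfies

$$\int q(x,z-x)\,dx=\gamma_{s+u}(z),\qquad \int q(x,w)\,e^{\theta w-u\theta^2/2}\,dw=\gamma_s(x)\quad(\theta\in\Theta). \tag{A.3}$$

Choose a compact interval $I$ around zero on which $m_0>0>m_1$. For some $\beta>1$, we have $q(x,w)\ge\beta\gamma_s(x)\gamma_u(w)$ for all real $x$ and all $w\in I$.

Given a draw $Z$ of the cap, draw $X$ with density $q(x,Z-x)/\gamma_{s+u}(Z)$, and put $W=Z-X$. Set $Y=1$ with probability

$$\mathbf 1_I(W)\,\frac{\beta\,\gamma_s(X)\gamma_u(W)}{q(X,W)},$$

and set $Y=0$ otherwise. Under $\theta$, the pair $(X,W)$ has density $q(x,w)e^{\theta(x+w)-(s+u)\theta^2/2}$. By (A.3), $X\sim N(s\theta,s)$ and

$$\Pr_\theta(Y=1\mid X)=\beta\int_I\gamma_u(w)\,e^{\theta w-u\theta^2/2}\,dw.$$

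The right side does not depend on $X$. Hence the laws of $Y$ form a feasible request $R$.

**Non-domination.** Take $\theta_1<\theta_2<\theta_3$ in $\Theta$. The function $e^{(\theta_3-\theta_1)w}$ is strictly convex in the variable $e^{(\theta_2-\theta_1)w}$. Comparing it with its chord over $I$ gives a combination

$$\psi(w)=d_1e^{\theta_1w}+d_2e^{\theta_2w}-e^{\theta_3w}$$

that is positive inside $I$ and negative outside $I$. If $R\preceq_{\mathrm B}\Gamma_u$, there is a function $k:\mathbb R\to[0,1]$ with $\int k\,e^{\theta w}\gamma_u=\beta\int_Ie^{\theta w}\gamma_u$ for every $\theta\in\Theta$. Then

$$\beta\int_I\psi\,\gamma_u=\int k\,\psi\,\gamma_u\le\int_I\psi\,\gamma_u,$$

which is impossible because $\beta>1$. Thus $\Gamma_u$ is not a greatest feasible request. By Lemma 8, none exists. □
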